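# The Price of Locality in Neural Network Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair of a ReLU network is local, in the sense of Fu and Li, if it corrects a linear region and changes no region disjoint from it. We ask how steep such a repair has to be. For Gaussian networks of fixed depth and width proportional to the input dimension $m$, every local repair has Lipschitz constant $e^{\Omega(m)}$, whatever method produces it. For wide networks, the optimal constant is $V^{1+o(1)}$, where $V$ is the number of vertices of the repaired region. The cost disappears if neighbors of neighbors may also change: a repair with Lipschitz constant $O(1)$ then exists. We determine the trade-off between these extremes up to constants in the exponent. The geometric obstruction is not tied to initialization. It appears in every network with bounded layer norms and suitable widths once a small Gaussian perturbation is added.

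## 1 Introduction

When a deep neural network (DNN) violates a specification, one would like to correct it near the fault and leave it alone elsewhere. Fu and Li [1] made this precise for ReLU networks. Their method, REASSURE, enforces the specification on the whole linear region $\mathcal A$ of a buggy input. It leaves every region that does not touch $\mathcal A$ unchanged, provided that a slope parameter $\gamma$ is large enough. They leave the size of $\gamma$ to future work.

In this paper, we ask a question about the requirement itself: *can any method repair a linear region locally and keep the network robust?* Related results fall into three groups.

1. *Provable repair.* Existing methods change weights [2, 3], decouple activations from values [4], or attach patches [1, 5]. To our knowledge, none of these works bounds from below the Lipschitz constant that locality forces.

2. *Geometry of linear regions.* Hanin and Rolnick [6] show that, at initialization, the expected distance from an input to the boundary of its region is at least of order one over the number of neurons. Gaines and Bi [7] study the graph of regions that share a facet. Locality depends on another quantity, the distance from a whole region to the regions it does not touch. We show that this distance is exponentially smaller.

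3. *Near-degenerate random matrices.* Shmalo [8] finds the exponential rate of the least singular value over all square row submatrices of a Gaussian matrix. This is the closest result in spirit. It does not locate a degeneracy on a prescribed region, and the constraints of a deep network are not independent.

Our contributions are as follows (see Table 1).

- We prove an exponential lower bound for all local repairs, and a matching trade-off when locality is relaxed.
- We identify the optimal Lipschitz constant of a local repair of a wide network with the vertex count of the region, to first order in the exponent.
- We give an explicit sufficient slope for arbitrary weights and noisy biases. We also show that REASSURE needs $\gamma=e^{\Theta(m)}$ on perturbed networks.

| Regions that may change | Optimal Lipschitz constant |
|---|---|
| Neighbors of $\mathcal A$, as in [1] | $e^{\Theta(m)}$, and $V^{1+o(1)}$ for wide networks |
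| Regions within $k$ neurons of touching $\mathcal A$ | $e^{\Theta(m/(k+1))}$ |
| Neighbors of neighbors | $O(1)$ |

*Table 1: The price of locality for Gaussian networks. The original network is $O(1)$-Lipschitz.*

## 2 Background

### 2.1 Deep Neural Networks

Let $f:\mathbb R^m\to\mathbb R^n$ have $D$ hidden layers of widths $n_1,\dots,n_D$, with $N$ hidden neurons in total. With $\sigma=\max(\cdot,0)$ and $n_0=m$,
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f=z^{D+1}.$$
The vector of all hidden preactivations is $z=(z_j)_{j\le N}$. We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for operator norm.

Fix $D$, $n$, $B\ge2$ and $\tau\in(0,1]$, and let $m\to\infty$. An *admissible* network has widths $m/B\le n_l\le Bm$, with $|n_1-m|\ge m/B$, and with $n_1>m$ if $D=1$. Its parameters are
$$W^l=\bar W^l+\tau\sqrt{2/n_{l-1}}\;\Xi^l,\qquad b^l=\bar b^l+\tau\xi^l.$$
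The entries of $\Xi^l$ and $\xi^l$ are independent standard Gaussians. The means are deterministic, with $\|\bar W^l\|\le B$ and $|\bar b^l|\le B\sqrt m$. We study two kinds of admissible networks.

- A **Gaussian network** has zero means and $\tau=1$. This is He initialization with Gaussian biases.
- A **perturbed network** has arbitrary means, for example trained ones, and $n_D\ge\min(m,n_1)+m/B$.

Positive constants $c,C$ depend only on fixed quantities and may change between uses. "With high probability" (whp) means with probability tending to one.

### 2.2 Linear Regions

A pattern $s\in\{\pm1\}^N$ defines the set $\{x\in\mathbb R^m:s_jz_j(x)\ge0\ \forall j\}$. The nonempty sets of this form are the *linear regions*. Two regions are *neighbors* if they intersect.

The network factors through the projection onto the row space $E$ of $W^1$. Let $d=\dim E$. A *vertex* of a region means a vertex of its intersection with $E$, which is a polyhedron containing no line.

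Fix an input $\tilde x$ with $|\tilde x|\le\sqrt m$. Let $\mathcal A$ be its region and $s$ its pattern. Put $y_j=s_jz_j$, and let $\ell_j$ be the affine function obtained from $y_j$ by freezing all activations at $s$. By induction on the layers,
$$\mathcal A=\{y\ge0\}=\{\ell\ge0\}.$$

### 2.3 Problem Definition

The input domain $X$ is the ball of radius $R\sqrt m$ about the origin, where $R$ is a sufficiently large constant. The output specification is any fixed nonempty closed convex polyhedron $\Phi_{out}\ne\mathbb R^n$, such as the cone of outputs with a given label.

**Definition 1 (Gap).** The gap of a region $\mathcal B$ is $\min_{x\in\mathcal B}|\{j:y_j(x)<0\}|$. Let $\mathcal F_k$ be the set of points of $X$ that lie in a region of gap greater than $k$.

The regions of gap zero are exactly the neighbors of $\mathcal A$.

**Definition 2 ($k$-local repair).** A function $\widehat f:X\to\mathbb R^n$ is a $k$-local repair if $\widehat f(\mathcal A\cap X)\subseteq\Phi_{out}$ and $\widehat f=f$ on $\mathcal F_k$. Let $\Lambda_k$ be the infimum of the Lipschitz constants of such functions. Let $\delta_k=\operatorname{dist}(\mathcal A\cap X,\mathcal F_k)$.

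The case $k=0$ is single-region repair with the locality requirement of [1]. We do not require $\widehat f$ to be a network.

## 3 Our Approach

### 3.1 Running Example

Let $z_1=x_1$, $z_2=x_2$, $z_3=x_1+x_2-\epsilon$ and $f=\sum_j\sigma(z_j)$. Require $\widehat f\ge1$ on $\mathcal A=\{z\ge0\}$.

The third neuron barely cuts the corner off the positive quadrant. The negative quadrant is therefore a region of gap one, and a $0$-local repair must keep $\widehat f(0)=0$. Since $\widehat f(\epsilon/2,\epsilon/2)\ge1$, its Lipschitz constant is at least $\sqrt2/\epsilon$.

In the plane, a small $\epsilon$ is a coincidence. A high-dimensional region has exponentially many corners, and we show that one of them is cut this finely.

### 3.2 Support Networks and Patches

Define
$$\nu=\sum_j\sigma(-\ell_j),\qquad \mu=\sum_j\sigma(-y_j).$$
The support network of [1] for the constraints $\ell\ge0$ simplifies to $\sigma(1-\gamma\nu)$. Let $\Gamma$ be the least $\gamma\ge 0$ for which it vanishes on $\mathcal F_0$.

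We also use $\sigma(1-\gamma\mu)$. Each $\sigma(-y_j)$ equals $\sigma(z_j)$ or $\sigma(z_j)-z_j$, so this is a single neuron with skip connections from the original network.

Let $\Pi$ be the Euclidean projection onto $\Phi_{out}$. Put $p=\Pi\circ f-f$ and $P=\max_X\|p\|_\infty$. For either support network $g$, we apply the gating formula of [1] to this $p$:
$$\widehat f=f+\sigma(p+Pg-P)-\sigma(-p+Pg-P).\tag{1}$$
This function is continuous and piecewise linear, hence a ReLU network [9]. It equals $\Pi\circ f$ on $\mathcal A$. On $X$, it equals $f$ wherever $g=0$ or $f\in\Phi_{out}$.

### 3.3 Finding a Close Non-Neighbor

We first show that small sets of constraints of $\mathcal A$ can be made tight simultaneously. This is a deep-network form of the neighborliness of random polytopes [10], and it yields exponentially many separated vertices. We then set aside some neurons of the last hidden layer and expose them one at a time. We track the vertices that they either spare or barely cut off. A vertex cut off by $k+1$ neurons lies in a region of gap greater than $k$.

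## 4 Theoretical Guarantees

All proofs are in the Appendix.

### 4.1 The Slope of Support Networks

**Theorem 1 (Sufficient Slope).** *Take any widths and any weights with $\|W^l\|\le\omega$. Let the hidden biases be independent Gaussians with variance $\tau^2$ and arbitrary means. Put*
$$r_k=\frac{\tau(k+1)}{e(1+\omega)}\,12^{-N/(k+1)}.$$
*With probability at least $1-N2^{-N}$, for every choice of $\mathcal A$ and every $k$, we have $\mu\ge r_k$ on all regions of gap greater than $k$. Hence (1) with $g=\sigma(1-\mu/r_k)$ is a $k$-local repair, and $\Gamma\le C(D,\omega)\sqrt N/r_0$.*

**Theorem 2 (Necessary Slope).** *For Gaussian networks and for perturbed networks, whp for all $0\le k\le cm$,*
$$e^{-Cm/(k+1)}\le \delta_k/\sqrt m\le e^{-cm/(k+1)}.$$
*Moreover, $e^{cm}\le\Gamma\le e^{Cm}$.*

### 4.2 The Price of Locality

**Theorem 3 (Price of Locality).** *For Gaussian networks, whp for all $0\le k\le cm$,*
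$$e^{cm/(k+1)}\le\Lambda_k\le e^{Cm/(k+1)}.$$

**Theorem 4 (Neighbors of Neighbors).** *For Gaussian networks, whp there is a ReLU network $\widehat f$ with the following properties on $X$. It maps $\mathcal A$ into $\Phi_{out}$ and is $C$-Lipschitz. It equals $f$ on every region that meets no neighbor of $\mathcal A$, and at every input where $f\in\Phi_{out}$.*

### 4.3 The Vertex Law

**Theorem 5 (Vertex Law).** *There is an absolute constant $\alpha_0$ such that the following holds for Gaussian networks whose hidden widths are all at least $\alpha_0m$. Whp $\mathcal A$ is a polytope with $V=e^{\Theta(m)}$ vertices, and*
$$\frac{\log\Lambda_0}{\log V}\to1,\qquad\frac{\log\Gamma}{\log V}\to1\qquad\text{in probability.}$$

REASSURE uses LP duality to avoid enumerating vertices. Theorem 5 shows that their number still governs the slope of the patch.

## 5 Discussion

### 5.1 Consequences for Repair

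The running time of REASSURE is unaffected, since a sufficient $\gamma$ has $O(m)$ bits. The cost falls on robustness. The proof of Theorem 3 gives two inputs at distance $e^{-cm}$ whose outputs differ by $c\sqrt m$ after any $0$-local repair.

Theorem 4 suggests a weaker requirement that still confines the change. By Lemma 1, the pattern of a neighbor of a neighbor differs from that of $\mathcal A$ in at most $2d$ neurons, however wide the network is.

### 5.2 Scope

The exclusion of $D=1$ with $n_1\le m$ is necessary. All regions then contain the flat $\{z^1=0\}$, so locality imposes no condition.

We take the neighbor relation in $\mathbb R^m$. The lower bounds on $\Lambda_0$ and $\Gamma$ remain true if neighbors must meet inside $X$.

The results concern the repair of a whole region, not of one point. They are asymptotic and do not cover box domains. For perturbed networks we bound $\delta_k$ and $\Gamma$ but claim no lower bound on $\Lambda_k$, since a trained network may already be correct at the critical corners.

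## 6 Conclusion

For typical ReLU networks, confining a repair to the neighbors of a linear region forces an exponential Lipschitz constant. One further ring of regions reduces it to a constant. The numerical growth rate of $V$ remains open.

## Appendix: Proofs of Theorems

### A.1 Standard Facts

Let $t=\ell(\tilde x)$, and let $G$ be the Jacobian of $\ell$. We use the following consequences of standard Gaussian estimates [11].

**(F1)** For admissible networks, $\|W^l\|\le C$ and $|b^l|\le C\sqrt m$ with probability $1-e^{-cm}$. Then $z$ and $f$ are $C$-Lipschitz, $\|G\|\le C$, and $|t|,P\le C\sqrt m$. Also, $\mu$ and $\nu$ are $C\sqrt m$-Lipschitz.

**(F2)** Given the earlier layers, the entries of $z^l(\tilde x)$ are independent Gaussians of variance at least $\tau^2$. If those layers satisfy (F1), at least half of the means exceed $-C$. So with probability $1-e^{-cm}$, every hidden layer has at least $cm$ neurons active at $\tilde x$. For fixed $\kappa>0$, whp at most $\kappa N/\tau$ of the $t_j$ are at most $\kappa$. For Gaussian networks, whp at least a third of each layer is active and $\sum_jt_j^4\le Cm$.

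**(F3)** Let $M$ points $w$ of norm at most $L$ be $\rho$-separated, and let $\xi$ be a standard Gaussian vector. Sudakov's inequality and Gaussian concentration give
$$\Pr\big[\max_w\langle\xi,w\rangle\le c\sqrt{\log M}\big]\le M^{-c},\qquad c=c(\rho,L).$$

### A.2 Proof of Theorem 1

Fix the weights and a pattern, and let $\Delta_l$ be the diagonal 0/1 activation matrix of layer $l$. The constant terms $\chi$ of the frozen preactivations satisfy
$$b^1=\chi^1,\qquad b^l=\chi^l-W^l\Delta_{l-1}\chi^{l-1}.$$
So $b=Q\chi$ with $Q$ invertible and $\|Q\|\le1+\omega$, and $\chi$ is Gaussian with precision matrix $Q^\top Q/\tau^2$. A conditional precision matrix is a principal submatrix of it. Hence any $k+1$ entries of $\chi$, given the others, have density at most $((1+\omega)/\tau)^{k+1}$.

**Lemma 1.** *Almost surely, every region has interior and at most $d$ neurons vanish at any point. Exactly $d$ vanish at a vertex, and they determine it among the vertices of its region.*

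*Proof.* If some frozen preactivations have dependent gradients and a common zero, then $\chi$ satisfies a fixed nontrivial linear equation. This has probability zero. So the tight constraints at every point of every region have independent gradients in $E$, which gives all the claims. ∎

**Lemma 2.** *We have $|y-\ell|\le C\nu$ and $\mu\le C\sqrt N\nu$, with $C=C(D,\omega)$.*

*Proof.* We have $y^1=\ell^1$ and $h^l=\Delta_lz^l+\sigma(-y^l)$ for the pattern of $\mathcal A$. Thus
$$|y^{l+1}-\ell^{l+1}|\le\omega\big(|y^l-\ell^l|+|\sigma(-y^l)|\big)\le\omega\big(2|y^l-\ell^l|+\nu\big).$$
Induction gives the first bound. The second follows from $\mu\le\nu+\sqrt N|y-\ell|$. ∎

*Proof of Theorem 1.* Let $\mathcal B$ have gap greater than $k$. On $\mathcal B$ the function $\mu$ is affine and nonnegative, so it attains its minimum at a vertex $v$. Let $T$ be the set of neurons vanishing at $v$. There is a set $J$ of $k+1$ neurons with $y_j(v)<0$, and $\mu(v)\ge\sum_{j\in J}|z_j(v)|$.

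There are at most $6^N$ choices for the pattern of $\mathcal B$ and the disjoint sets $T,J$. For each choice, $v$ is a function of $\chi_T$, and the frozen preactivations in $J$ at $v$ equal $\chi_J$ plus a function of $\chi_T$. If $\mu(v)<r_k$, they lie in a fixed simplex of volume $r_k^{k+1}/(k+1)!$. The total probability is at most
$$6^N\left(\frac{e(1+\omega)r_k}{\tau(k+1)}\right)^{k+1}=2^{-N}.$$
Sum over $k<N$. Lemma 2 gives the bound on $\Gamma$. ∎

### A.3 Regions Have Many Separated Vertices

In this subsection the network is any admissible one. We begin with a net argument of Kashin type.

**Lemma 3.** *Let $\mathbf M$ have at most $Cm$ rows and columns. Suppose its entries are independent Gaussians with a fixed positive variance, and $\|\mathbb E\mathbf M\|\le C\sqrt m$. For each $\theta>0$ there is $\rho>0$ such that, whp, every unit vector $w$ satisfies*
$$|\{j:|(\mathbf Mw)_j|\le\rho\}|\le|\{i:|w_i|>\rho/\sqrt m\}|+\theta m.$$

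*Proof.* Let $S$ be the set on the right. Take a $\rho$-net of the unit sphere of $\mathbb R^S$ of size at most $(3/\rho)^{|S|}$. Some net point $w'$ is within $C\rho$ of $w$. Whp $\|\mathbf M\|\le C\sqrt m$, so at most $\theta m/2$ entries of $\mathbf M(w-w')$ exceed $C_\theta\rho$ in absolute value.

If $w$ violates the claim, then $\mathbf Mw'$ has at least $|S|+\theta m/2$ entries of absolute value at most $(C_\theta+1)\rho$. Take a union bound over $S$, $w'$ and these entries. The factors $\rho^{\pm|S|}$ cancel, leaving $(C'_\theta)^m\rho^{\theta m/2}$. This tends to zero for small $\rho$. ∎

Define the *features* $\psi^l=(\sqrt{2/n_l}\,h^l,1)$. Then $z^{l+1}=\mathbf M\psi^l$ for a matrix as in Lemma 3. Let $u^l=(h^l,z^{l+1})$ for $1\le l<D$, and let $u^0=z^1$ when $n_1>m$. Lemma 3 gives $c_0>0$ such that whp, for each of these vectors and every $x$,
$$\text{at least }c_0m\text{ entries of }u^l(x)\text{ have absolute value at least }c_0|\psi^l(x)|.\tag{2}$$
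Indeed, suppose that $i$ entries of $\psi^l/|\psi^l|$ exceed $\rho/\sqrt m$ in absolute value. Then $h^l$ has at least $i-1$ large entries, and $z^{l+1}$ has at least $n_{l+1}-i-\theta m$. For $l\ge1$, add the two counts. For $l=0$, use $i\le m+1$.

**Lemma 4 (Neighborliness).** *There is $\epsilon_0>0$ such that whp the following holds. For every set $S$ of neurons with $|S|\le\epsilon_0m$ and $|t_S|^2\le\epsilon_0m$, some $x\in\mathcal A$ has $\ell_S(x)=0$ and $|x-\tilde x|\le\sqrt m$.*

*Proof.* We first prove a lower restricted isometry bound, in the sense of [12]. There are $a,\epsilon_1>0$ such that whp
$$|G^\top\lambda|\ge a|\lambda|\quad\text{whenever }\lambda\text{ has at most }\epsilon_1m\text{ nonzero entries.}\tag{3}$$
Row signs do not affect (3), so we may use the Jacobian of $z$ at $\tilde x$ for $G$. Fix $\lambda=(\lambda^1,\dots,\lambda^D)$. Set $\lambda^0=0$ and $\Delta_0=\mathrm{Id}$, and define
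$$\eta^D=\lambda^D,\qquad\eta^l=\lambda^l+\Delta_l(W^{l+1})^\top\eta^{l+1}.$$
Then $\eta^0=G^\top\lambda$. Let $U_l$ be the orthogonal complement of $h^l(\tilde x)$ within the range of $\Delta_l$. By (F2), $\dim U_l\ge cm$ with probability $1-e^{-cm}$.

Condition on $z^{l+1}(\tilde x)$ and on the parameters of all layers except $l+1$. This fixes $U_l$ and $\eta^{l+1}$, while the restriction of $\Xi^{l+1}$ to $U_l$ remains standard Gaussian. So the projection of $\eta^l$ onto $U_l$ is a shifted isotropic Gaussian with coordinate variance $2\tau^2|\eta^{l+1}|^2/n_l$. Therefore $|\eta^l|\ge c|\eta^{l+1}|$ with probability $1-e^{-cm}$.

Since $|\lambda^l|\le|\eta^l|+C|\eta^{l+1}|$, we get $|G^\top\lambda|\ge2a|\lambda|$ with probability $1-e^{-cm}$. For small $\epsilon_1$, the sparse unit vectors have an $(a/C)$-net of size at most $e^{cm/2}$. Together with $\|G\|\le C$, this proves (3).

Now define $\varphi_j=\ell_j$ for $j\in S$, and $\varphi_j=\min(\ell_j,0)$ otherwise. Let $x$ minimize
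$$|\varphi(x)|+\tfrac a2|x-\tilde x|.$$
Comparison with $\tilde x$ gives $|x-\tilde x|\le2\sqrt{\epsilon_0m}/a$. By (F2), the support of $\varphi(x)$ has size at most
$$|S|+\kappa N/\tau+\|G\|^2|x-\tilde x|^2/\kappa^2.$$
This is at most $\epsilon_1m$ if we choose first $\kappa$ and then $\epsilon_0\le a^2/4$ small. If $\varphi(x)\ne0$, then $|\varphi|$ is differentiable at $x$ with gradient $G^\top\varphi/|\varphi|$. By (3) this gradient has norm at least $a$, which contradicts minimality. So $\varphi(x)=0$. ∎

From now on, write $\psi=\psi^{D-1}$.

**Lemma 5.** *Whp $\mathcal A$ has at least $e^{cm}$ vertices of norm at most $C\sqrt m$ whose images under $\psi$ are $c$-separated.*

*Proof.* The entries of $u=u^{D-1}$ are indexed by neurons, and an entry vanishes when its neuron does. Let $\mathcal P$ consist of those neurons among them with $t_j\le L$. Choose the constant $L$ so that at most $c_0m/2$ are excluded.

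For a small constant $\epsilon$, Lemma 4 applies to every $S\subseteq\mathcal P$ of size $\lfloor\epsilon m\rfloor$. Let $v_S$ be a vertex minimizing $\sum_j\ell_j$ on the face $\mathcal A\cap\{\ell_S=0\}$. Comparison with the point from Lemma 4 gives $\|z(v_S)\|_1\le Cm$.

We claim that $|v_S|\le C\sqrt m$. If $n_1>m$, this follows from (2) with $l=0$. If $n_1<m$, then (2) with $l=1$ gives $|h^1(v_S)|\le C\sqrt m$. In this case $z^1$ is a coordinate system on $E$. An inactive coordinate occurs in no constraint but its own, so it vanishes at every vertex. Thus $z^1(v_S)=h^1(v_S)$. Lemma 3, applied to $\sqrt m(W^1)^\top$, shows that the singular values of $W^1$ on $E$ are at least $c$. The claim follows.

Fix any point $v$. By (2), there is a set $\mathcal P_v\subseteq\mathcal P$ of at least $c_0m/2$ neurons with $|u_j(v)|\ge c_0$. If $|\psi(v_S)-\psi(v)|\le\rho$, then $|u(v_S)-u(v)|\le C\rho\sqrt m$, and so $|S\cap\mathcal P_v|\le C\rho^2m$.

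For uniformly random $S$, the mean of $|S\cap\mathcal P_v|$ is at least $cm$. For small $\rho$, the hypergeometric tail bound shows that only an $e^{-cm}$ fraction of the sets $S$ have $|\psi(v_S)-\psi(v)|\le\rho$. Hence a maximal $\rho$-separated subset of the points $\psi(v_S)$ has size at least $e^{cm}$. ∎

### A.4 Cutting Off a Vertex

**Lemma 6.** *Fix $\rho,\tau,L$. There is $C_1$ such that for each $H\ge1$ there is $c_1\in(0,1)$ with the following property.*

*Let $\mathcal W$ be a $\rho$-separated set in a Euclidean space and let $|o|\ge1$, with all these points of norm at most $L$. For $j\le K$, let $Z_j=\bar Z_j+\tau\langle\xi_j,\cdot\rangle$, where the $\xi_j$ are independent standard Gaussian vectors and the $\bar Z_j$ are deterministic with $|\bar Z_j|\le L$ on $\mathcal W\cup\{o\}$. Suppose $0<\epsilon\le1$, $k+1\le K/2$, and*
$$M:=|\mathcal W|(c_1\epsilon)^{k+1}e^{-C_1HK}\ge2.$$
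*Then, with probability at least $1-2e^{-HK}$, there are at least $M$ points $w\in\mathcal W$ for which $Z_j(w)/Z_j(o)$ exceeds $-\epsilon$ for all $j$ and is negative for at least $k+1$ indices.*

*Proof.* Say that a form $Z$ *keeps* $w$ if $Z(w)/Z(o)>0$, and *hits* $w$ if this ratio lies in $(-\epsilon,0)$. The first two steps concern one form and a fixed nonempty set $\mathcal U\subseteq\mathcal W$.

*Step 1: many points are kept.* Apply (F3) to $\pm\xi$. On any $q$ points of $\mathcal U$, the form takes both signs, and so keeps a point, except with probability $Cq^{-c}$. For $q\le|\mathcal U|$, form $\lfloor|\mathcal U|/q\rfloor$ disjoint groups of size $q$. By Markov's inequality, at least $|\mathcal U|/(4q)$ points are kept, except with probability $2Cq^{-c}$. Thus the loss
$$Y=\log\frac{|\mathcal U|}{\max(1,\text{number kept})}\ge0$$
satisfies $\mathbb Ee^{c'Y}\le C'$, with constants depending only on $\rho,\tau,L$.

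*Step 2: many points are hit.* We claim that for each $\eta>0$ there is $c_1$ with the following property. If $c_1\epsilon|\mathcal U|\ge1$, then at least $c_1\epsilon|\mathcal U|$ points are hit with probability at least $1-\eta$.

Let $F$ be spanned by $o$ and the top $r$ eigenvectors of $\Sigma=|\mathcal U|^{-1}\sum_{w\in\mathcal U}ww^\top$. Let $w^\perp$ be the component of $w$ orthogonal to $F$. The compression of $\Sigma$ to $F^\perp$ has trace at most $L^2$ and norm at most $L^2/r$. Hence
$$|\mathcal U|^{-2}\sum_{w,w'}\langle w^\perp,w'^\perp\rangle^2\le L^4/r.\tag{4}$$
At most $C_r$ points of $\mathcal W$ lie within $\rho/4$ of any subspace of dimension at most $r+2$, because their projections are bounded and $\rho/2$-separated. We take $c_1\le1/(4C_r)$, so that $|\mathcal U|\ge4C_r$.

Condition on the projection of $\xi$ onto $F$. There is $L'$, depending on $\eta$ but not on $r$, such that two statements hold with probability at least $1-\eta/2$. First, $1/L'\le|Z(o)|\le L'$. Second, by Markov's inequality, at least three quarters of the $Z(w)$ have conditional mean in $[-L',L']$. Retain those points among them with $|w^\perp|\ge\rho/4$. At least $|\mathcal U|/2$ points remain, and each is hit with conditional probability between $c_\eta\epsilon$ and $C_\eta\epsilon$.

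For each retained $w$, all but $C_r$ retained points $w'$ are at distance at least $\rho/4$ from $F+\mathbb Rw$. For these pairs the conditional correlation of $Z(w)$ and $Z(w')$ is bounded away from $\pm1$. On that range the bivariate normal density is uniformly Lipschitz in the correlation. The two hit indicators therefore have covariance at most $C_\eta\epsilon^2|\langle w^\perp,w'^\perp\rangle|$.

By (4), the number of retained points hit has variance at most
$$C_\eta\big(C_r\epsilon|\mathcal U|+\epsilon^2|\mathcal U|^2r^{-1/2}\big),$$
and its mean is at least $c_\eta\epsilon|\mathcal U|/2$. Choose $r$ large and then $c_1$ small. Chebyshev's inequality proves the claim.

*Step 3: iteration.* Choose $\eta$ with $2\sqrt\eta\le e^{-H}$. Start from $\mathcal U=\mathcal W$ and expose the forms in turn. Until $k+1$ successes have occurred, call a step a *success* if it hits at least $c_1\epsilon|\mathcal U|$ points, and replace $\mathcal U$ by the points hit. At every other step, replace $\mathcal U$ by the points kept. Call a step a *failure* if $c_1\epsilon|\mathcal U|\ge1$ and it hits fewer than $c_1\epsilon|\mathcal U|$ points.

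Let $Y_j$ be the loss of Step 1 at step $j$, or zero if $\mathcal U$ is empty. For large $C_1$ independent of $H$, the exponential moment bound gives $\sum_jY_j\le C_1HK$, except with probability $e^{-HK}$. There are fewer than $K/2$ failures, except with probability $2^K\eta^{K/2}\le e^{-HK}$.

Assume both events. By induction, whenever $i$ successes have occurred,
$$|\mathcal U|\ge|\mathcal W|(c_1\epsilon)^ie^{-C_1HK}\ge2.$$
For $i\le k$ this gives $c_1\epsilon|\mathcal U|\ge1$, so the next step is a success or a failure. Since $k+1\le K/2$, all $k+1$ successes occur. The final set $\mathcal U$ has the required properties. ∎

Let $I$ be a set of $K\le m/(2B)$ neurons of the last hidden layer. Let $\mathcal A^I$ be the region of $\tilde x$ after deleting them; the deletion does not change $E$. Write $\bar z=\bar W^Dh^{D-1}+\bar b^D$.

Call a set $\mathcal V\subseteq X$ of vertices of $\mathcal A^I$ *suitable* if their images under $\psi$ are $\rho$-separated, and if $|\psi|\le L$ and $|\bar z_j|\le L$ on $\mathcal V\cup\{\tilde x\}$ for all $j\in I$. Choose a largest suitable set $\mathcal V_I$, using only the hidden parameters outside $I$. Call $v$ *$(k,\epsilon)$-pinched* if
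$$v\in\mathcal F_k\qquad\text{and}\qquad a_v:=\frac{v+\epsilon\tilde x}{1+\epsilon}\in\mathcal A.$$
In that case $a_v\in X$ and $|v-a_v|\le C\epsilon\sqrt m$.

**Lemma 7.** *Fix $\rho,L,c_2>0$ and $\theta\in(0,1)$. Let $K=\lfloor\beta m\rfloor$ for a sufficiently small constant $\beta>0$. There are $c,c_1>0$ such that whp the following holds for all $k\le cm$ and all $I$ of size $K$ with $|\mathcal V_I|\ge e^{c_2m}$. At least $|\mathcal V_I|^{\theta/2}$ members of $\mathcal V_I$ are $(k,\epsilon)$-pinched, where*
$$\epsilon=c_1^{-1}|\mathcal V_I|^{-(1-\theta)/(k+1)}\le1.$$

*Proof.* Put $H=1+\log(2eB/\beta)$, so that there are at most $e^{(H-1)K}$ sets $I$. Take $\beta$ so small that $C_1H\beta\le\theta c_2/2$. Then take $c$ so small that $\epsilon\le1$ and $k+1\le K/2$.

For each $I$, condition on the parameters outside $I$. Apply Lemma 6 to $\mathcal W=\psi(\mathcal V_I)$, $o=\psi(\tilde x)$ and the preactivations in $I$. We have $M\ge|\mathcal V_I|^{\theta/2}$. The failure probabilities, summed over $I$ and $k$, are at most $2Ke^{-K}$.

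Let $v$ be one of the resulting vertices. The map $\psi$ is affine on $\mathcal A^I$, which contains the segment from $\tilde x$ to $v$. Hence $a_v\in\mathcal A$.

At $v$, there are $d$ neurons with $y_j=0$ and at least $k+1$ with $y_j<0$. Reversing all these signs in the pattern of $\mathcal A$ gives a region containing $v$. By Lemma 1, at most $d$ of the reversed neurons vanish at any point of this region. So its gap exceeds $k$. ∎

### A.5 Proofs of Theorems 2–4

*Proof of Theorem 2.* We first find $I$ with $|\mathcal V_I|\ge e^{c_2m}$, for constants $\rho,L,c_2$ that do not depend on the small constant $\beta$.

For a Gaussian network, fix any $I$ and apply Lemma 5 to the network without $I$. That network is admissible with $2B$ in place of $B$, and $\bar z=0$.

For a perturbed network, apply Lemma 5 to the whole network. At each resulting vertex $v$, at least $n_D-d\ge m/B$ neurons of the last hidden layer are nonzero. Also $|\bar z(v)|^2+|\bar z(\tilde x)|^2\le Cm$. So for large $L$, at least $m/(2B)$ of these neurons have $|\bar z_j(v)|,|\bar z_j(\tilde x)|\le L$. A uniformly random $I$ consists of such neurons with probability at least $(4B^2)^{-K}$, provided $K\le m/(4B)$. In that case $v$ is still a vertex of $\mathcal A^I$. By averaging, some $I$ has $|\mathcal V_I|\ge(4B^2)^{-K}e^{cm}\ge e^{cm/2}$.

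In both cases, Lemma 7 with $\theta=1/2$ gives $\delta_k\le C\sqrt m\,e^{-cm/(k+1)}$. Decreasing $c$, both here and in the range $k\le cm$, absorbs the factor $C$.

Conversely, $\mu$ and $\nu$ vanish on $\mathcal A$ and are $C\sqrt m$-Lipschitz. Theorem 1 gives
$$\delta_k\ge \frac{r_k}{C\sqrt m}\ge\sqrt m\,e^{-Cm/(k+1)},\qquad \frac{c}{\sqrt m\,\delta_0}\le\Gamma\le \frac{C\sqrt N}{r_0}.\qquad∎$$

*Proof of Theorem 3.* For the upper bound, use (1) with $g=\sigma(1-\mu/r_k)$. By (F1), its Lipschitz constant is at most $C+Cm/r_k\le e^{Cm/(k+1)}$.

For the lower bound, fix $I$. We must find a pinched vertex $v$ such that $f(a_v)$ violates the specification. There are at most $4^N$ pairs $v\ne v'$ in $\mathcal V_I$. For each pair, the probability that at least $K/6$ neurons $j\in I$ have $|z_j(v)-z_j(v')|\le\rho'$ is at most $2^K(\rho'/\rho)^{K/6}$. For a small constant $\rho'$, whp this happens for no pair. Also, whp at least $K/3$ neurons of $I$ are active on $\mathcal A$.

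For pinched $v,v'$ and each of these active neurons,
$$h^D_j(a_v)-h^D_j(a_{v'})=\frac{z_j(v)-z_j(v')}{1+\epsilon}.$$
So Lemma 7 supplies $e^{cm}$ points $\psi^D(a_v)$ that are $c$-separated and have bounded norm.

Choose a unit vector $q$ such that $\langle q,\cdot\rangle$ is bounded above on $\Phi_{out}$. Then $\langle q,f\rangle=\langle\xi,\psi^D\rangle$, where $\xi$ is standard Gaussian and independent of the hidden layers. By (F3), whp for all $k\le cm$, some pinched $v$ has $\operatorname{dist}(f(a_v),\Phi_{out})\ge c\sqrt m$.

Every $k$-local repair has $\widehat f(v)=f(v)$ and $\widehat f(a_v)\in\Phi_{out}$. Hence $|\widehat f(v)-\widehat f(a_v)|\ge c\sqrt m-C|v-a_v|$, and
$$\Lambda_k\ge c\,|\mathcal V_I|^{(1-\theta)/(k+1)}-C.\tag{5}$$
Take $\theta=1/2$ and decrease $c$ as before. ∎

*Proof of Theorem 4.* Use (1) with $g=\sigma(1-\mu/r_k)$ and $k=\lfloor\epsilon m\rfloor$, for a small constant $\epsilon$. Then $r_k\ge cm$, so the repair is $C$-Lipschitz.

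A region $\mathcal B$ on which it differs from $f$ within $X$ has gap at most $k$. Choose $x\in\mathcal B$ such that $J=\{j:y_j(x)<0\}$ has size at most $k$. By (F2),
$$|t_J|^2\le\Big(k\sum_jt_j^4\Big)^{1/2}\le\epsilon_0m.$$
Lemma 4 gives $x'\in\mathcal A$ with $\ell_J(x')=0$. Reversing the signs in $J$ gives a region that contains both $x$ and $x'$. It is a neighbor of both $\mathcal A$ and $\mathcal B$. The other properties were noted after (1). ∎

### A.6 Proof of Theorem 5

Lemmas 1 and 5 give $e^{cm}\le V\le2^N$. Fix $\theta\in(0,1)$ and a set $I$ of size $K=\lfloor\beta m\rfloor$.

*Step 1: the region is bounded.* We use the tessellation theorem of [13] for the whole sphere in $\mathbb R^{m+1}$. For fixed $\kappa>0$, take at least $C\kappa^{-6}(m+1)$ independent uniformly random hyperplanes through the origin, with $C$ absolute. Whp, for all pairs of unit vectors, the fraction of hyperplanes separating the pair is within $\kappa$ of their angle divided by $\pi$.

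Apply this to the first layer. For large $\alpha_0$, every $x\in\mathcal A^I$ has $\psi^0(x)$ within angle $0.1$ of $\psi^0(\tilde x)$. The latter makes an angle at most $\arctan\sqrt2$ with the last axis. So $|x|\le2\sqrt m$, and $\mathcal A\subseteq\mathcal A^I\subseteq X$.

*Step 2: features preserve distances.* For $1\le l<D$, apply Lemma 3 with its parameter $\theta$ equal to one. Use the restriction of $\Xi^l$ to the range of the Jacobian of $h^{l-1}$ at $\tilde x$, which has dimension at most $m$. The image of each unit vector has at most $2m$ small entries. At least $n_l/3\ge3m$ neurons are active, so $\Delta_lW^l$ is bounded below on this range. By induction,
$$|\psi(x)-\psi(x')|\ge c|x-x'|/\sqrt m\qquad\text{on }\mathcal A^I.\tag{6}$$

*Step 3: vertices do not cluster.* Fix a small $\eta>0$. Take a $\kappa\sqrt m$-net of the ball of radius $2\sqrt m$, of size at most $(5/\kappa)^m$. For a net point $x$, let $S_x=\{j:|z_j(x)|\le C_\eta\kappa\}$. By (F1), we can choose $C_\eta$ so that every vertex within $2\kappa\sqrt m$ of $x$ has all but $\eta m$ of its $m$ vanishing neurons in $S_x$.

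Exposing the biases in order, the probability that some $|S_x|$ exceeds $(1+\eta)m$ is at most
$$(5/\kappa)^m\,2^N(C_\eta\kappa)^{(1+\eta)m}.$$
This tends to zero for small $\kappa$. So the vanishing set of each such vertex differs from $S_x$ in at most $3\eta m$ neurons. Every ball of radius $\kappa\sqrt m$ about a vertex therefore contains at most $\sum_{i\le3\eta m}\binom Ni$ vertices of $\mathcal A^I$.

*Step 4: lower bounds.* Let $V^I$ count the vertices of $\mathcal A^I$. A vertex of $\mathcal A$ has $i$ tight constraints in $I$, for some $i$. Its other $m-i$ tight constraints are all tight at some vertex of $\mathcal A^I$. Thus
$$V\le V^I\sum_i\binom mi\binom Ki=V^I\binom{m+K}K.$$
Choose $\eta$ and then $\beta$ small. By Step 3 and (6), greedy selection gives $|\mathcal V_I|\ge V^{1-\theta}$, with $\rho$ and $L$ independent of $\beta$. Lemma 7 and (5) then give
$$\Lambda_0\ge cV^{(1-\theta)^2}-C,\qquad\Gamma\ge \frac{c}{\sqrt m\,\delta_0}\ge \frac cm V^{(1-\theta)^2}.$$

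*Step 5: slacks are not too small.* We show that whp every positive value $\ell_j(v)$ at a vertex of $\mathcal A$ exceeds $m^{-4}/V$.

Fix weights satisfying (F1), and now let $\chi=z(\tilde x)$. The hidden biases are a $C$-Lipschitz, volume-preserving, bijective function $b(\chi)$, given by $b^1=\chi^1-W^1\tilde x$ and $b^l=\chi^l-W^l\sigma(\chi^{l-1})$. So $\chi$ has density proportional to $e^{-|b(\chi)|^2/2}$. Whp $|b|\le N$. At such points, moving $\chi_j$ by at most $1/N$ changes the density by a bounded factor. There, the conditional density of $\chi_j$ given the other entries is at most $CN$.

Fix the other entries and consider each sign of $\chi_j$ separately. All $\ell_i$ with $i\ne j$ are then fixed, and $\ell_j=|\chi_j|-\phi$ for a fixed affine function $\phi$. List the values $\phi_1\le\phi_2\le\cdots$ of $\phi$ at the vertices of $\{\ell_i\ge0,\ i\ne j\}$. If exactly $i\ge1$ of them are below $|\chi_j|$, then $V\ge i$, and the least positive value of $\ell_j$ at a vertex of $\mathcal A$ is $|\chi_j|-\phi_i$. A violation therefore requires
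$$|\chi_j|\in\bigcup_{i\le2^N}\big(\phi_i,\ \phi_i+m^{-4}/i\big].$$
This set has measure at most $CNm^{-4}$. Summing over $j$, the probability of a violation with $|b|\le N$ is at most $CN^3m^{-4}=o(1)$.

*Step 6: upper bounds.* Whp every $t_j\ge m^{-2}$. Let $x$ lie in a non-neighbor $\mathcal B$ whose pattern differs from that of $\mathcal A$ on the set $S$. Put $\lambda=m^2\nu(x)$. Then $x'=(x+\lambda\tilde x)/(1+\lambda)$ lies in $\mathcal A$. Since $y_S(x)\le0$, Lemma 2 gives
$$\sum_{j\in S}\ell_j(x')\le\sqrt N\,|\ell(x)-y(x)|+\lambda\|t\|_1\le Cm^3\nu(x).$$
The function $\sum_{j\in S}\ell_j$ is positive on $\mathcal A$, because a zero would lie in $\mathcal B$. It attains its minimum at a vertex, so it exceeds $m^{-4}/V$ by Step 5. Hence $\Gamma\le Cm^7V$. Using (1) with $g=\sigma(1-\Gamma\nu)$ gives $\Lambda_0\le Cm^8V$.

Since $V\ge e^{cm}$ and $\theta$ is arbitrary, Steps 4 and 6 prove the theorem. ∎
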